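# How Many Directed Transmission Lines Does a Fast Asynchronous Solver Need?

Claude

*Autonomous unpublished manuscript*

# Sharp Bounds for Identical Linear Processors on a Grid

## Abstract

The Directed Transmission Method (DTM) solves an SPD system by sending numbers along delayed lines between neighboring processors. We ask how many lines per link are needed to keep a convergence rate of order $\kappa^{-1/2}$, where $\kappa$ is the condition number. We answer this for the shifted Poisson equation on periodic grids of dimension $d\ge2$, over all methods in which every grid point applies the same linear, time-invariant rule. Delays are bounded, and values may arrive out of order. The answer is $\Theta(1)$ for constant delays, $\Theta(\log\log\kappa)$ when the lines of a link share one varying delay, and $\Theta(\log\kappa)$ when each line has its own varying delay. In the last case, $q$ lines improve the rate of the Jacobi iteration by at most a factor $C^q$.

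## 1. Introduction

Wei and Yang [1] split the graph of a system $Ax=b$ and reconnect the pieces by Directed Transmission Lines (DTLs), each carrying one delayed number. Their general formulation gives every line its own delay. Their Algorithm-Architecture Delay Mapping gives all lines of a link the delay of that link. Their analysis keeps these delays constant. They close by asking whether DTM can be brought nearer in speed to its synchronous form, the Virtual Transmission Method (VTM) [2].

We study this gap when the delays fluctuate, and we try to close it by laying more lines. How many are needed, and does it matter whether the lines of a link share their delay? For the grid problem and the identical linear processors of Section 2, with $d\ge2$, we obtain the following.

| Delays | Lines needed for rate $c\kappa^{-1/2}$ | Best rate with $q$ lines, up to a factor $C^q$ |
|---|---|---|
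| constant | $\Theta(1)$ | DTM already has rate $2\kappa^{-1/2}$ |
| varying, one per link | $\Theta(\log\log\kappa)$ | $\kappa^{-1/2-2^{-\Theta(q)}}$ |
| varying, one per line | $\Theta(\log\kappa)$ | $\kappa^{-1}$ |

The first row is an easy consequence of passivity. The other two rows are the contribution of this paper.

Chazan and Miranker [3] showed that a given linear iteration tolerates arbitrary componentwise delays exactly when $\rho(|T|)<1$. The closest work on acceleration is by Chow, Frommer and Szyld [4]. The parameter range in which they prove asynchronous convergence of the second order Richardson method excludes the accelerating choice. Other particular methods are analyzed in [5, 6]. Our lower bounds cover every choice of auxiliary variables and coefficients in the model. We know of no earlier bounds of this kind.

Auxiliary states also accelerate Markov chains [7, 8], and this has been compared with distributed ADMM [9]. On a grid, $2d$ states per site give the full square-root gain in mixing time [10]. Our results show that solving the grid equation exactly under varying delays behaves differently.

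Several ideas are borrowed. The lower bounds were suggested by Brenner's theorem [11], that a symmetric hyperbolic system is well posed in the maximum norm only if its matrices commute. Their proofs use state reduction for Markov chains [12], the maximal term of Wiman–Valiron theory [13], and discrete exponentials [14]. The construction uses one-dimensional solves at many scales, as ADI does [15], and a deterministic form of likelihood ratio differentiation [16].

Section 2 defines the networks, and Section 3 places DTM among them. Section 4 builds a multiscale network. Section 5 states the theorems and Section 6 concludes. The proofs are in the Appendix.

## 2. Directed Transmission Network (DTN)

Consider a periodic $d$-dimensional grid of any size, and let $z_a$ be the shift along axis $a$. The matrix is

(2.1) $$A=m^2+\sum_{a=1}^d L_a,\qquad L_a=2-z_a-z_a^{-1},\qquad 0<m\le1 .$$

Its largest condition number over all grid sizes is $\kappa=1+4d/m^2$, so $m$ is of order $\kappa^{-1/2}$. The letters $c,C$ denote positive constants depending only on $d$.

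Each grid point $p$ is a processor. It has one incoming link for each $e\in\{0,\pm e_1,\dots,\pm e_d\}$, where $e=0$ is its own memory. A *DTN with $q$ lines* is a rule

(2.2) $$w(p,t)=\sum_e T_e\,w(p+e,\,t-\tau)+f\,b(p),\qquad t>0,$$

with $w(p,t)\in\mathbb R^q$ and bounded initial values on $[-1,0]$. The real matrices $T_e$ and the vector $f$ depend only on $d$ and $m$. Component $j$ of $w(p+e,\cdot)$ is read with a delay $\tau_{p,e,j}(t)\in[\frac12,1]$. There are three regimes.

- *Constant delays:* $\tau_{p,e,j}$ does not depend on $t$.
- *Packet delays:* $\tau_{p,e,j}(t)$ does not depend on $j$.
- *Independent delays:* there is no restriction.

In the last two regimes the dependence on $t$ is arbitrary. Values may therefore arrive out of order, as in [3].

**Definition 2.1.** A DTN has *rate* $\gamma>0$ in a regime if the following hold on every periodic grid.

1. For every $b$, (2.2) has a stationary solution with first component $A^{-1}b$.
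2. For $b=0$, every solution satisfies $|w(p,t)|\le Be^{-\gamma t}\sup_{p',\,t'\le0}|w(p',t')|$. Here $B$ may depend on the network and the grid, but not on the delays or initial values.

The Jacobi iteration has one line and rate $cm^2$ in every regime.

## 3. DTM on the grid

**Example 3.1.** Insert a vertex of weight 4 and source 0 in the middle of every edge, joined to both ends with weight $-2$. Give the grid vertices weight $m^2+4d$. Eliminating the midpoints returns (2.1).

Now split every midpoint into equal twins, by the Electric Vertex Splitting of [1]. Each processor owns a star with $2d$ ports. Its Schur complement on the ports is $\Lambda=2I-4\cdot\mathbf{11}^T/(m^2+4d)$, with eigenvalues $2$ and $2/\kappa$.

Let $U$ be the potential and $\Omega$ the inflow current of a port. A DTL of impedance $Z$ sets the incoming wave $U+Z\Omega$ equal to the delayed outgoing wave $U-Z\Omega$ of the twin. So DTM is a DTN with $q=2d+1$, whose components are the central potential and the outgoing waves. For $Z=\sqrt\kappa/2$, incoming waves are mapped to outgoing waves by

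(3.1) $$S=(I-Z\Lambda)(I+Z\Lambda)^{-1}=\sigma\left(\tfrac1d\mathbf{11}^T-I\right),\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\|S\|_2 .$$

Suppose the delays are constant, and let $\mathcal S$ be the scattering matrix of the whole grid. Unfold the error recursion and group the paths by the number of times they use each line. The coefficient of a group with $n$ steps is a Taylor coefficient of $(\mathcal S\,\mathrm{diag}(\zeta))^n$, so its norm is at most $\sigma^n$. At time $t$ only polynomially many groups contribute, all with $n\ge t-1$. Since $\log(1/\sigma)>2/\sqrt\kappa$, DTM has rate $2/\sqrt\kappa$. This includes VTM.

The rows of $|S|$ sum to $\sigma(3-2/d)$. For $d=1$ the same rate therefore holds under independent delays. For $d\ge2$ the sum is at least 1, and Lemma A.2 shows that there is no positive rate. Only one wave is read on each link, so this failure also occurs under packet delays.

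## 4. Multiscale network

We now rewrite $Ax=b$ as a system for smoothed copies of $x$. All operators in this section are rational functions of the shifts, so they commute.

For $h\ge1$, define $\rho\in(\frac13,1)$ by $\rho/(1-\rho)^2=h$. The *filters of scale $h$* are

(4.1) $$u_a=\frac{1-\rho}{1-\rho z_a},\quad \bar u_a=\frac{1-\rho}{1-\rho z_a^{-1}},\quad H_a=u_a\bar u_a=\frac1{1+hL_a},\quad D_a=1-H_a .$$

The *plain filters* are $u_a=z_a$, $\bar u_a=z_a^{-1}$, $H_a=1$, $D_a=L_a$, and for them we put $h=1$. Both families satisfy

(4.2) $$D_a=hL_aH_a,\qquad(1-u_a)(1-\bar u_a)=c_1D_a,\qquad 2-u_a-\bar u_a=c_2D_a ,$$

with $(c_1,c_2)=(\rho,1+\rho)$ and $(1,1)$ respectively.

Let $K$ be a large constant. Choose $\ell\ge3$ and scales such that

(4.3) $$1\le s_1<\dots<s_{\ell+1}=m^{-2},\qquad s_{j+1}/s_j\ \text{ is at least $K$ and nonincreasing in } j .$$

Put $P_0=1$ and $P_j=\prod_a(1+s_jL_a)^{-1}$. The unknowns are $y_j=P_jx$ for $0\le j\le\ell$.

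At level $j$ we use the plain filters if $j\le2$, and the filters of scale $h=s_{j-2}$ otherwise. Set $s=s_{j+1}$, $N=s/h$, and

$$P=\prod_aH_a,\quad \Delta=\sum_aD_a,\quad G=\frac1{1+N\Delta},\quad \Gamma=\sum_{i=1}^{4d}G^i,\quad Q=\sum_aD_a\Big(1-\prod_{a'\ne a}H_{a'}\Big).$$

Thus $Q=0$ for $j\le2$, and $P=P_{j-2}$ for $j\ge3$. By (4.2),

$$N\Delta=s(A-m^2)P+NQ .$$

For $j<\ell$, insert this into $1=G^{4d}+N\Delta\Gamma$. For $j=\ell$, where $sm^2=1$, insert it into $1=G(1+N\Delta)$. Applying the results to $P_jx$ gives the exact equations

(4.4) $$y_j=G^{4d}\frac{P_j}{P_{j+1}}\,y_{j+1}-sm^2\Gamma P\,y_j+N\Gamma Q\frac{P_j}{P}\,y_{j-2}+s\Gamma PP_j\,b\qquad(j<\ell),$$

(4.5) $$y_\ell=G(1-P+NQ)\frac{P_\ell}{P}\,y_{\ell-2}+sGPP_\ell\,b .$$

We will show that the coefficient of $y_{j+1}$ is bounded and those of $y_j$ and $y_{j-2}$ are small, even when they are evaluated from delayed data.

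**Table 1. The multiscale network**

Every processor does the following at all times.

1. Read the delayed values of its own $y_0,\dots,y_\ell$.
2. Feed them, and $b$, into the modules of Section A.1, which realize the operators in (4.4) and (4.5).
3. Add the module outputs to obtain the new $y_j$. The answer is $y_0$.

## 5. Convergence theory

All statements concern DTNs (2.2) for the matrix (2.1), with $d\ge2$.

**Theorem 5.1** (Independent delays).

(a) A DTN with $q$ lines and rate $\gamma$ satisfies $\gamma\le C^q/\kappa$.

(b) There is a DTN with at most $C\log\kappa$ lines and rate $c\kappa^{-1/2}$.

**Theorem 5.2** (Packet delays).

(a) A DTN with $q$ lines and rate $\gamma$ satisfies $\gamma\le C^q\kappa^{-1/2-9^{-6q}}$.

(b) For every $0<\varepsilon\le1$ there is a DTN with at most $C\log(2/\varepsilon)$ lines and rate $c\kappa^{-1/2-\varepsilon}$.

Taking $\varepsilon=1/\log\kappa$ and adding Example 3.1, we obtain the counts stated in the Introduction.

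**Corollary 5.3.** Fix a sufficiently small $c>0$. As $\kappa\to\infty$, the least number of lines giving rate $c\kappa^{-1/2}$ is $\Theta(1)$ for constant delays, $\Theta(\log\log\kappa)$ for packet delays, and $\Theta(\log\kappa)$ for independent delays.

In the last two regimes no number of lines gives a rate above $C\kappa^{-1/2}$, by Lemma A.2. Under independent delays, even the rate $\kappa^{-0.99}$ requires order $\log\kappa$ lines. Theorem 5.1(a) also shows that no impedance in Example 3.1 beats Jacobi by more than a constant factor once the delays vary.

## 6. Conclusions

For the grid problem, extra lines close the gap between asynchronous and synchronous rates up to a constant factor. In dimension one, DTM needs no help. In higher dimensions the number of lines must grow with $\kappa$, and tying the lines of a link to one delay reduces that number exponentially.

The rates are asymptotic and worst-case, and the constants of the construction are large. The lower bounds do not cover position-dependent rules or links that preserve order. They also do not cover protocols such as synchronizers [17], which are not of the form (2.2).

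## Appendix. Proofs of the convergence theorems

### A.1. The constructions

A *module* is a set of lines with one scalar input and one scalar output at each processor. The output and the values sent are fixed linear combinations of the present input and the values received. The module *realizes* $F$ if every stationary input $v$ has a stationary state with output $Fv$.

Fix $0<\gamma\le1$, and write $\|v\|=\sup_{p,\,0<t\le t_1}e^{\gamma t}|v(p,t)|$. Let $\iota$ be the supremum of the absolute initial values. A module has *gain* at most $g$ if

$$\|\text{output}\|\le g\,\|\text{input}\|+B\iota,\qquad \|\text{lines}\|\le B(\|\text{input}\|+\iota),$$

with $B$ independent of $t_1$ and the delays. Gains multiply in series and add in parallel. A single line has gain $e^\gamma$.

The filter $u_a$ of (4.1) is realized by one line, as $\text{out}=(1-\rho)\,\text{in}+\rho z_a\,\text{out}$. Its gain is $(1-\rho)/(1-\rho e^\gamma)$, and $\rho/(1-\rho)\le\sqrt h$. So in both families $u_a$ and $\bar u_a$ have gain at most $1+C\gamma\sqrt h$, provided $\gamma\sqrt h\le c$.

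**Lemma A.1.** Let $N\ge1$ and $G=(1+N\Delta)^{-1}$, for either family of filters. Then $G$ can be realized with gain 2, and $D_aG^4$ with gain $C/N$, in each of these cases:

(a) packet delays and $\gamma\le c/(N\sqrt h)$, using $C$ lines;

(b) independent delays, $N\le N_0$ and $\gamma\le c(N_0)/\sqrt h$, using $C(N_0)$ lines.

The constant in the gain does not depend on $N_0$.

**Proof.** Put $J=\frac12+\frac1{4d}\sum_a(u_a+\bar u_a)$, $n=4dN/c_2$ and $\beta=n/(n+1)$. By (4.2), $G=(1-\beta)/(1-\beta J)$. For complex $\omega$ with $|\omega|\le n^{-1/2}$, define

$$J_\omega=J+\frac{\omega}{4d}(u_a-1),\qquad G_\omega=\frac{1-\beta}{1-\beta J_\omega}.$$

Since $|1+\omega|\le1+\operatorname{Re}\omega+|\omega|^2/2$, the absolute coefficients of $J_\omega$ sum to at most $1+1/(4n)$.

Realize $G_\omega$ by the loop $\text{out}=(1-\beta)\,\text{in}+\beta J_\omega\,\text{out}$, closed through a memory line. If $\gamma\sqrt h\le c/n$, the loop gain is at most $(n+\frac12)/(n+1)$. Hence $G_\omega$ has gain 2, uniformly in $\omega$ and in any regime. Moreover,

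$$W:=(1-u_a)G^2=-\frac{4d}{n}\,\partial_\omega G_\omega\Big|_{\omega=0}.$$

It suffices to realize $W$ with gain $C/\sqrt n$. Indeed, the same then holds for $\bar W=(1-\bar u_a)G^2$, and $D_aG^4=W\bar W/c_1$.

(a) Fix the delays and run the loop for $G_\omega$ with initial values affine in $\omega$. Every signal is a polynomial in $\omega$. The coefficients of order 0 and 1 obey a real linear recursion on twice as many lines, in which the two coefficients of a line are read with the same delay. Under packet delays this recursion is a module. By Cauchy's estimate on $|\omega|=n^{-1/2}$, its first order output has gain $2\sqrt n$. So $W$ has gain $8d/\sqrt n$.

(b) Regard $G_\omega$ as a power series in $2d$ commuting symbols $u_a,\bar u_a$. Its coefficients have $\ell^1$ norm at most 2. By Cauchy's estimate, those of $W$ have norm at most $8d/\sqrt n$. For any $k$,

$$G^2=(1-\beta)^2\sum_{i<k}(i+1)\beta^iJ^i+\beta^kJ^k\big(G^2+k(1-\beta)G\big).$$

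Choose $k=k(N_0)$ with $(1+k)\beta^k\le n^{-1/2}$, and multiply by $1-u_a$. If $c(N_0)$ is small, every monomial of degree at most $k$ has gain at most 2. The last term then has both coefficient norm and gain at most $C/\sqrt n$. Consequently the polynomial part has coefficient norm at most $C/\sqrt n$. We realize it monomial by monomial. ∎

**Proof of Theorems 5.1(b) and 5.2(b).** Assume (4.3), $\gamma\le cm$, and that Lemma A.1 applies at every level. Put $H_a'=(1+s_jL_a)^{-1}$. For $j\ge3$ and $\theta=h/s_j$,

$$H_a'/H_a=\theta+(1-\theta)H_a',\qquad D_aH_a'/H_a=\theta(1-H_a').$$

For $j\le2$ we have $H'_a/H_a=H'_a$. So $P_j/P$ has gain $C$ at every level.

Let $j\ge3$. By telescoping, $1-P$ is a sum of terms $D_a$ times a product of filters $H$. Likewise $Q$ is a sum of terms $D_aD_{a'}$, with $a\ne a'$, times such a product. Hence $(1-P)P_j/P$ has gain $C\theta$, and $QP_j/P$ has gain $C\theta^2$.

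At every level $j<\ell$, Lemma A.1 gives gain $C$ for

$$G^{4d}\frac{P_j}{P_{j+1}}=\frac{P_j}{P}\prod_a\big(H_aG^4+ND_aG^4\big).$$

By (4.3), $sm^2\le1/K$ for $j<\ell$. For $j\ge3$ we also have $\theta\le1/K$ and $N\theta^2=s_{j+1}s_{j-2}/s_j^2\le1/K$.

Equations (4.4) and (4.5) provide a stationary solution with $y_0=A^{-1}b$. For $b=0$ they give

$$\|y_j\|\le C_0\|y_{j+1}\|+\frac{C_0}K\big(\|y_j\|+\|y_{j-2}\|\big)+B\iota ,$$

where terms with index outside $0,\dots,\ell$ are absent and $C_0$ does not depend on $K$. Fix $K=4C_0(1+16C_0^2)$. Then the finite number $Y=\max_j(4C_0)^j\|y_j\|$ satisfies $Y\le Y/2+B'\iota$. This bounds all lines uniformly in $t_1$, so the network has rate $\gamma$. It has $O(\ell)$ lines. It remains to choose the scales.

*Independent delays.* Take $s_j=m^{-2}K^{j-\ell-1}$ with $1\le s_1<K$. Then $N\le K^3$ at every level, $\ell\le C\log\kappa$, and $\gamma=cm$ is allowed. If this gives $\ell<3$, then $m\ge c$ and Jacobi suffices.

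*Packet delays.* Put $\lambda=\max(K,m^{-\varepsilon/2})$, $X=\lambda^2/m$ and $r=5/4$, so that $r^3<2$. If $X\le\lambda^4$, then $m^2\ge1/X$ and Jacobi has rate $c/X$. Otherwise choose $\ell\ge3$ with

$$\lambda^{4r^{\ell-3}}<X\le\lambda^{4r^{\ell-2}},\qquad\text{and set}\qquad s_j=X^2\lambda^{-4r^{\ell+1-j}}.$$

Then $s_{\ell+1}=m^{-2}$, $s_1\ge1$ and $s_{j+1}/s_j=\lambda^{r^{\ell-j}}$, so (4.3) holds. For $j\le2$ we have $N\sqrt h\le s_3\le X$. For $j\ge3$,

$$N\sqrt h=s_{j+1}/\sqrt{s_{j-2}}=X\lambda^{(2r^3-4)r^{\ell-j}}\le X .$$

So $\gamma=c/X$ is allowed, and $1/X\ge m^{1+\varepsilon}/K^2$. Finally $r^{\ell-3}<\log X/(4\log\lambda)\le1/\varepsilon$, which gives $\ell\le C\log(2/\varepsilon)$. ∎

### A.2. Necessary conditions

The notation of Section 4 is no longer used. Write $T(z)=\sum_eT_ez^e$. Given a norm on $\mathbb C^q$, row vectors carry the dual norm.

**Lemma A.2.** Suppose a DTN has rate $\gamma$ under packet or independent delays, and put $g=1-e^{-\gamma/2}$.

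(a) There is a norm, invariant under complex conjugation, with $\sum_e\|\varphi T_e\|\le(1-g)\|\varphi\|$ for every row $\varphi$.

(b) Under independent delays, after a positive diagonal rescaling, the rows of $\sum_e|T_e|$ sum to at most $1-g$. The maximum norm then satisfies (a).

(c) $I-T(z)$ is singular at every complex zero of $A(z)$. Also $\gamma/4\le g\le m$.

**Proof.** Define a *channel* $\alpha$ as follows. For packet delays it is a link $e$, with $T_\alpha=T_e$. For independent delays it is a pair $(e,j)$, and $T_\alpha$ keeps only column $j$ of $T_e$. If the delays and initial values do not depend on $p$, then $w(t)=\sum_\alpha T_\alpha w(t-\tau_\alpha(t))$.

Unfold this $n$ times from $t=n-\frac12$. Choose the delays in $[1-\frac1{2n},1]$ so that all times in the resulting tree are distinct. The inner nodes have positive times, and the leaves lie in $[-\frac12,0]$. We may prescribe the initial values at the leaves independently. Definition 2.1 therefore gives

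$$\sum_{\alpha_1,\dots,\alpha_n}\|T_{\alpha_1}\cdots T_{\alpha_n}\|\le B'e^{-\gamma n}.$$

For (a), use links as channels and set $\|\varphi\|=\sum_{n\ge0}e^{\gamma n/2}\sum_{\alpha_1,\dots,\alpha_n}|\varphi T_{\alpha_1}\cdots T_{\alpha_n}|_1$.

For (b), the entrywise absolute values of the products sum to $(\sum_e|T_e|)^n$. So $\rho(\sum_e|T_e|)\le e^{-\gamma}<1-g$, which gives the rescaling. This is the condition of [3].

For (c), take $b$ to be a Fourier mode. Then $A(z)\,[\operatorname{adj}(I-T(z))f]_1=\det(I-T(z))$ at all tuples of roots of unity, and hence identically. Now take $z=(e^\eta,1,\dots,1)$ with $2\cosh\eta=2+m^2$, so that $0<\eta\le m$. Then $1\le\|T(z)\|\le e^{\eta-\gamma/2}$. Thus $\gamma/2\le m\le1$, and the bounds on $g$ follow. ∎

We restrict $T$ to a complex curve on which the Laplacian vanishes. This is where $d\ge2$ is used. Put

$$\alpha=\frac{1+\zeta}{1-\zeta},\qquad\beta=\frac{1+i\zeta}{1-i\zeta},\qquad M(\zeta)=I-T(\alpha\beta,\ \alpha/\beta,\ 1,\dots,1).$$

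For $|\zeta|\le\frac18$, every monomial $z^e$ has modulus at most 2.

**Lemma A.3.** Use a norm as in Lemma A.2. There are at most $4q-4$ *critical radii* with the following property. Let $m\le r_1\le r_2\le\frac18$, and suppose that $(r_1/21,\,21r_2)$ contains no critical radius. Then there is a Laurent polynomial $v(\zeta)=\sum_kv_k\zeta^k$ such that, for $r_1\le|\zeta|\le r_2$,

(A.1) $$\|v_0\|=1,\qquad\|v_k\zeta^k\|\le21^{-|k|},\qquad\|M(\zeta)v(\zeta)\|\le Cq\,m^2/|\zeta| .$$

In particular $\|v(\zeta)-v_0\|\le0.1$.

**Proof.** At $z=(\alpha\beta,\alpha/\beta,1,\dots,1)$ we have $A=m^2+4-(\alpha+\alpha^{-1})(\beta+\beta^{-1})$, and on the curve the product equals 4. In $\alpha$ alone, replace $\zeta$ by $\zeta'$, where

$$\zeta'^2=\frac{\zeta^2+\nu}{1+\nu\zeta^2},\qquad \nu=\frac{m^2}{8+m^2}.$$

This multiplies the product by $(1+\nu)/(1-\nu)=1+m^2/4$, so it gives a zero of $A$. Since $|\zeta'^2-\zeta^2|\le m^2/4$, one choice of sign has $|\zeta'-\zeta|\le m^2/(4|\zeta|)$. By Lemma A.2(c), for each $\zeta$ with $m\le|\zeta|\le\frac18$ some unit vector $\xi$ satisfies $\|M(\zeta)\xi\|\le Cm^2/|\zeta|$.

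The matrix $Y(\zeta)=\operatorname{adj}((1-\zeta^4)M(\zeta))=\sum_kY_k\zeta^k$ is a polynomial of degree at most $4q-4$. It is nonzero because $M(0)$ is invertible. We have $MY=YM=\chi I$ for a scalar function $\chi$. Applying this to $\xi$ gives $|\chi|\le C\|Y\|m^2/|\zeta|$.

Take an Auerbach basis $\xi_1,\dots,\xi_q$, that is, unit vectors whose dual basis also consists of unit vectors. Put $[Y]=\max_i\|Y\xi_i\|$, so that $\|Y\|\le q[Y]$. Call $r$ critical if $\max_k[Y_k]r^k$ is attained by two indices. The maximizing index increases with $r$, so there are at most $4q-4$ critical radii.

By hypothesis, one index $k_0$ is maximal throughout $[r_1/21,21r_2]$. Hence $[Y_k]r^k\le21^{-|k-k_0|}[Y_{k_0}]r^{k_0}$ on $[r_1,r_2]$. Choose $i$ with $\|Y_{k_0}\xi_i\|=[Y_{k_0}]$. Then $v=Y\xi_i/(\zeta^{k_0}[Y_{k_0}])$ satisfies (A.1). ∎

### A.3. Proof of Theorem 5.1(a)

Use the maximum norm of Lemma A.2(b). Suppose that $g>C_1^qm^2$ for a large constant $C_1$. We will eliminate one line at each of $q$ radii and then reach a contradiction.

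Among the intervals $(441^{-i-1}/8,\ 441^{-i}/8)$, $0\le i<5q$, at least $q+1$ contain no critical radius. Let $\rho_0>\dots>\rho_q\ge C^{-q}$ be geometric midpoints of such intervals. Since $g\le m$, we have $m<C_1^{-q}\le\rho_q$. On each circle $|\zeta|=\rho_n$, Lemma A.3 gives a vector $v$ with

(A.2) $$\|v_0\|=1,\qquad\|v-v_0\|\le0.1,\qquad\|Mv\|\le0.1\cdot2^{-q}g .$$

*Claim.* For each $0\le n\le q$ there are a set $J$ of $q-n$ indices, functions $a_{ij}$ holomorphic on $|\zeta|\le\rho_n$, and numbers $\pi_{ij}\ge0$, where $1\le i\le q$ and $j\in J$, such that

$$|a_{ij}(0)|\le\pi_{ij},\qquad|a_{ij}(\zeta)|\le2\pi_{ij},\qquad k_i:=1-\sum_{j\in J}\pi_{ij}>0,$$

and, for every $\xi\in\mathbb C^q$,

(A.3) $$\Big|\xi_i-\sum_{j\in J}a_{ij}(\zeta)\xi_j\Big|\le\frac{2^nk_i}{g}\,\|M(\zeta)\xi\| .$$

For $n=0$, take $(a_{ij})=I-M$ and $(\pi_{ij})=\sum_e|T_e|$. Then $k_i\ge g$, and the claim holds.

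Assume the claim for $n$. On $|\zeta|=\rho_n$, apply (A.3) to the vector $\xi=v(\zeta)$ of (A.2). The right side is at most $0.1k_i$. Therefore

(A.4) $$0.9\le\|\xi\|\le2\max_{j\in J}|\xi_j|+0.1 .$$

So $J$ is not empty, and some component $l\in J$ of $v_0$ has modulus at least $0.3$. Thus $|\xi_l|\ge0.2$ on the whole circle.

Put $\epsilon=1-\pi_{ll}=k_l+\sum_{j\in J\setminus\{l\}}\pi_{lj}$. Row $l$ of (A.3) gives $0.2\,|1-a_{ll}|\le2.2\,\epsilon$ on the circle. By the maximum principle, $|1-a_{ll}|\le11\epsilon$ on the disc. Also $|1-a_{ll}(0)|\ge\epsilon$. For $|\zeta|\le\rho_n/441$, Schwarz's lemma now yields

$$|1-a_{ll}(\zeta)|\ge0.9\,\epsilon,\qquad|a_{ij}(\zeta)|\le1.01\,\pi_{ij}.$$

Remove $l$ from $J$ and define

$$a_{ij}'=a_{ij}+\frac{a_{il}a_{lj}}{1-a_{ll}},\qquad\pi_{ij}'=\pi_{ij}+\frac{\pi_{il}\pi_{lj}}\epsilon .$$

Then $k_i'=k_i+\pi_{il}k_l/\epsilon$, and the required bounds on $a'_{ij}$ hold for $|\zeta|\le\rho_n/441$. The new residual in (A.3) is the old residual of row $i$ plus $a_{il}/(1-a_{ll})$ times that of row $l$. This factor has modulus at most $2\pi_{il}/\epsilon$. Hence (A.3) holds for $n+1$, and the claim follows.

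For $n=q$ the set $J$ is empty, which contradicts (A.4). Therefore $\gamma\le4g\le4C_1^qm^2$. ∎

### A.4. Proof of Theorem 5.2(a)

Use the norm of Lemma A.2(a), and put $M_0=M(0)$. In this subsection, $O(\cdot)$ hides a factor of at most $C^q$.

**Lemma A.4.** Let $m\le r_1\le r_2\le\frac18$. Suppose $(r_1/21,\,21r_2)$ contains neither a critical radius nor the modulus of an eigenvalue of $M_0$. Then $g=O(r_1\delta)$, where $\delta=(r_1/r_2)^{1/8}$.

**Proof.** *Step 1: the slow modes.* Put $R(s)=s(s+M_0)^{-1}$. Since $\|I-M_0\|\le1$, we have $\|R(s)\|\le1$ for $s>0$.

Let $r_1\le r\le r_2$, $|s|=r$ and $0\le s'\le r$. The gap in the spectrum gives $|\det(s'+M_0)|\le2^q|\det(s+M_0)|$. The polynomial $s'\operatorname{adj}(s'+M_0)$ has norm at most $|\det(s'+M_0)|$. By Bernstein's growth inequality, a polynomial of degree at most $q$ is bounded on $|s|=r$ by $6^q$ times its maximum on $[0,r]$. Hence $R(s)=O(1)$ for $r_1\le|s|\le r_2$.

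Let $\Pi$ be the spectral projection of $M_0$ for the eigenvalues of modulus below $r_1$. It is real. Put $M^+=M_0^{-1}(I-\Pi)$. The Laurent coefficients of $R$ of orders $0,-1,1$ are $\Pi$, $-M_0\Pi$ and $M^+$. Cauchy's estimate gives

(A.5) $$\Pi=O(1),\qquad M_0\Pi=O(r_1),\qquad M^+=O(1/r_2).$$

From now on $s=\sqrt{r_1r_2}$ and $R=R(s)$. Then

$$R-\Pi=s(I-R)M^+-RM_0\Pi/s=O(\delta^4),\qquad\text{so}\qquad\|\Pi\|\le1+O(\delta^4).$$

*Step 2: each slow mode has a real velocity.* Expand

$$s\,(s+I-T(z))^{-1}=\sum_{n\ge0}\frac{s\,T(z)^n}{(1+s)^{n+1}}=\sum_{p\in\mathbb Z^d}K_pz^p .$$

Put $V_a=T_{e_a}-T_{-e_a}$. Evaluating and differentiating at $z=(1,\dots,1)$ gives $\sum_pK_p=R$ and $s\sum_pp_aK_p=RV_aR$. By Lemma A.2(a),

$$\sum_p\|\varphi K_p\|\le\|\varphi\|,\qquad s^2\sum_p|p|^2\|\varphi K_p\|\le3\|\varphi\| .$$

Consider the space of real rows with $\varphi\Pi=\varphi$, of dimension $n\le q$. Let $|\cdot|$ be the Euclidean norm of the smallest ellipsoid containing its unit ball. John's theorem [18] gives $|\cdot|\le\|\cdot\|\le\sqrt q\,|\cdot|$. The Dvoretzky–Rogers lemma [19] gives a basis with $|\varphi_j|=\|\varphi_j\|=1$, in which $\varphi_j$ has distance at least $\sqrt{(n-j+1)/n}$ from the span of its predecessors. This basis spans volume at least $e^{-n/2}$. So the numbers $\varphi_j\xi$ are coordinates on the range of $\Pi$, and $\|\Pi\xi\|=O(\max_j|\varphi_j\xi|)$.

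Fix $j$, and decompose $\psi_p=\varphi_jK_p\Pi$ orthogonally as $\alpha_p\varphi_j+\psi_p^\perp$. By Step 1,

$$\sum_p|\psi_p|\le1+O(\delta^4),\qquad\sum_p\alpha_p=1+O(\delta^4).$$

Since $|\psi_p^\perp|^2\le2|\psi_p|(|\psi_p|-\alpha_p)$, the Cauchy–Schwarz inequality gives

$$s\sum_p|p|\,|\psi_p^\perp|\le\Big(2s^2\sum_p|p|^2|\psi_p|\Big)^{1/2}\Big(\sum_p(|\psi_p|-\alpha_p)\Big)^{1/2}=O(\delta^2).$$

On the other hand, $s\sum_pp_a\psi_p=\varphi_jV_a\Pi+O(\delta^4)$. So there is $\nu_j\in\mathbb R^2$ with

(A.6) $$\varphi_jV_a\Pi=\nu_{ja}\varphi_j+O(\delta^2),\qquad a=1,2 .$$

*Step 3: information from the curve.* We have $M(\zeta)=M_0-\zeta V+\sum_{k\ge2}M_k\zeta^k$, where $V=(2+2i)V_1+(2-2i)V_2$ and $\|M_k\|\le3\cdot8^k$.

Take $v$ from Lemma A.3. Then $\|v_{-k}\|\le(r_1/21)^k$ for $k\ge1$, and $\|v_1\|\le1/r_2$. By Cauchy's estimate on $|\zeta|=r_2$, the coefficient of $\zeta^k$ in $Mv$ is $O(m^2r_2^{-k-1})$. Since $m\le r_1$, the cases $k=-1,0,1$ give

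$$M_0v_{-1}=O(r_1^2),\qquad M_0v_0=Vv_{-1}+O(r_1\delta^8),\qquad Vv_0=M_0v_1+O(\delta^8).$$

Multiplying the first two relations by $M^+$ gives $(I-\Pi)v_{-1}=O(r_1\delta^8)$ and $(I-\Pi)v_0=O(\delta^8)$.

Put $\mu_j=(2+2i)\nu_{j1}+(2-2i)\nu_{j2}$. Because $\nu_j$ is real, $|\mu_j|=\sqrt8\,|\nu_j|$. Apply $\varphi_j$ to the last two relations and use (A.5) and (A.6). We obtain

(A.7) $$\varphi_jM_0v_0=\mu_j\,\varphi_jv_{-1}+O(r_1\delta^2),\qquad|\nu_j|\,|\varphi_jv_0|=O(\delta^2).$$

*Step 4: a slow mode at a real frequency.* Choose a unit vector $\theta\in\mathbb R^2$ with $|\theta\cdot\nu_j|\ge|\nu_j|/(2q)$ for all $j$. This is possible because each $j$ excludes at most a fraction $1/(2q)$ of the circle. There is then $\xi=\Pi\xi=O(r_1)$ with

$$i(\theta\cdot\nu_j)\,\varphi_j\xi=\mu_j\,\varphi_jv_{-1}\qquad\text{for all }j .$$

Put $k=r_1/\delta$ and $u=\Pi v_0+\xi/k=v_0+O(\delta)$, and let

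$$M'=I-T(e^{ik\theta_1},e^{ik\theta_2},1,\dots,1)=M_0-ik(\theta_1V_1+\theta_2V_2)+O(k^2).$$

By (A.6),

$$\varphi_jM'u=\big[\varphi_jM_0v_0-i(\theta\cdot\nu_j)\varphi_j\xi\big]+\frac{\varphi_jM_0\xi}{k}-ik(\theta\cdot\nu_j)\varphi_jv_0+O(k\delta^2+k^2).$$

Every term is $O(r_1\delta)$, by (A.5), (A.7) and $k^2\le k^2/r_2=r_1\delta^6$. Thus $\Pi M'u=O(r_1\delta)$. We also have $M'u=O(k)$. The corrected vector $u'=u-M^+M'u$ therefore satisfies

$$u'=v_0+O(\delta),\qquad M'u'=\Pi M'u-(M'-M_0)M^+M'u=O(r_1\delta).$$

At a real frequency, Lemma A.2(a) gives $\|M'u'\|\ge g\|u'\|$. Hence $g\le O(g\delta)+O(r_1\delta)$. Since $g\le m\le r_1$, the lemma follows. ∎

We can now finish the proof of the theorem. If $m\ge\frac18$, the bound follows from $\gamma\le4m$. Otherwise the critical radii and the moduli of the eigenvalues of $M_0$ cut $[m,\frac18]$ into at most $5q$ intervals.

Let $[r,r']$ be one of them. If $r'\ge441r$, apply Lemma A.4 with $r_1=21r$ and $r_2=r'/21$. It gives $r'/r\le(Fr/g)^8$ for a suitable $F=C^q\ge8$. If $r'<441r$, the same inequality holds because $r\ge g$. In both cases

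$$Fr'/g\le(Fr/g)^9 .$$

Chaining these inequalities from $m$ to $\frac18$ gives $1/m\le F/(8g)\le(Fm/g)^{9^{5q}}$. Therefore

$$\gamma\le4g\le4F\,m^{1+9^{-5q}}\le C^q\kappa^{-1/2-9^{-6q}} .$$

∎
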